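# Acceleration of monotone random line search by the choice of steps alone

Claude

*Autonomous unpublished manuscript*

**Abstract** A monotone random line search draws a random line through the current point and moves along it without increasing the objective. Consider a convex function of $n$ variables with $L$-Lipschitz gradient and an initial level set of radius $r$. The known bounds for reaching accuracy $\varepsilon$, including that of Kimiaei & Neumaier for **VRBBO-basic**, have order $n\kappa$, where $\kappa=Lr^2/\varepsilon$. We study how far they can be lowered when only the step rule may be changed.

Given $L$, $r$ and exact function values, we construct step rules that succeed with probability at least $1/2$ after $\widetilde{\mathcal O}(\min\{n\kappa^{2/3},n^2\kappa^{1/2}\})$ evaluations. The directions remain independent and uniform in a cube or a ball, and every evaluation lies on the current line. For $n\ge4$, every step rule needs $\Omega(n\kappa^{1/2})$ lines, even if it knows the objective. Hence the optimal exponent of $\kappa$ is $1/2$ in every fixed dimension $n\ge4$. For rules that know a minimizer, the lower bound is also attained in $n$, up to logarithms. For directions uniform in a ball and $n\ge4$, rules that use only the values along the lines, as **VRBBO-basic** does, need $\Omega(n\kappa)$ lines.

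**Keywords** Derivative-free optimization · random directions · monotone line search · acceleration · lower bounds

**AMS Subject Classification:** primary 90C56; secondary 90C25, 90C60.

## 1 Introduction

We consider the minimization of a function $f:\mathbb R^n\to\mathbb R$ by a **monotone random line search**,
$$x^k=x^{k-1}+\alpha_kp^k,\qquad f(x^k)\le f(x^{k-1}).\tag{1}$$
The directions $p^k$ are independent and uniformly distributed in a centered cube or ball. The step $\alpha_k$ may be zero or randomized, and it is chosen before later directions are drawn.

The algorithm **VRBBO-basic** of Kimiaei & Neumaier [14] has this form, with directions from a cube. Its extrapolation continues while the trial value is sufficiently far below the value at the start of the line search. It may therefore pass the minimum on the line and stop high on the opposite side. We show that a deliberate use of this freedom changes the order of the complexity, and we prove limits on the possible gain.

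### 1.1 Related work

Other methods of the form (1) are improving hit-and-run by Zabinsky et al. [20], random pursuit by Stich et al. [19], and the stochastic three points method by Bergou et al. [4]. The direct searches of Gratton et al. [7] and Golovin et al. [6] are closely related. For gradient descent, acceleration by step sizes alone was obtained by Altschuler & Parrilo [3], with steps that may increase the objective.

Our construction borrows several ideas. Crossing to the other end of a level interval is the overrelaxation used in sampling by Adler [1] and Neal [16]. Favoring moves in a persistent direction is the idea of Gustafson's guided walk [9]. Coupling a descent sequence to an auxiliary gradient sequence is standard in acceleration; see Allen-Zhu & Orecchia [2]. Our weighting of sample paths is of Feynman–Kac type, in the spirit of Jarzynski [13]. One variant uses the center of gravity method of Levin [15] and Newman [18].

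### 1.2 Known complexity results

All norms are Euclidean, and $g$ denotes the gradient of $f$.

**Assumptions.**

(A1) $f$ is convex and $g$ is Lipschitz continuous with constant $L$.

(A2) $f$ has a minimizer $\widehat x$, with value $\widehat f$, and $\|x-\widehat x\|\le r$ whenever $f(x)\le f(x^0)$.

We put $\kappa:=Lr^2/\varepsilon$. The symbol $\widetilde{\mathcal O}$ hides powers of $\log(n\kappa)$.

For the goal $f-\widehat f\le\varepsilon$, bounds of order $n\kappa$ are proved in [4,19]. Theorem 4 of [14] states the order $n\varepsilon^{-1}$ for this goal and for $\|g\|\le\varepsilon$. For $\sigma$-strongly convex functions, the known bounds have order $nL/\sigma$ per halving of the error. We know of no better exponents for (1) on these classes in general dimension. The accelerated method of Nesterov & Spokoiny [17] needs $\mathcal O(n\sqrt\kappa)$ evaluations, but it searches from extrapolated points and is not of the form (1).

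Jägersküpper proved lower bounds of order $n$ per halving for hit-and-run direct search [12]. He also proved linear dependence on the condition number for a particular evolution strategy on certain quadratics [11]. For unrestricted methods using function values, Dorn et al. [5] obtain bounds of order $n\min\{n,\sqrt\kappa\}$. These stop growing at $\kappa=n^2$. Our lower bounds concern only (1), and they keep growing with $\kappa$.

### 1.3 Our contribution

We distinguish three kinds of step rules.

- An **informed** rule knows $f$ and the directions drawn so far.
- A **black box** rule knows these directions and the constants $L,r$. It learns about $f$ only by evaluations on the current line $x^{k-1}+\mathbb Rp^k$.
- A **blind** rule uses, besides constants and its own random numbers, only the lengths $\|p^j\|$ and the functions $\alpha\mapsto f(x^{j-1}+\alpha p^j)$ for $j\le k$.

The rules of **VRBBO-basic** and of [4,19] are blind.

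| step rule | lower bound ($n\ge4$) | upper bound |
|---|---|---|
| blind, directions in a ball | $\Omega(n\kappa)$ | $\mathcal O(n\kappa)$ [4,19] |
| black box | $\Omega(n\kappa^{1/2})$ | $\widetilde{\mathcal O}(\min\{n\kappa^{2/3},n^2\kappa^{1/2}\})$ |
| informed | $\Omega(n\kappa^{1/2})$ | $\widetilde{\mathcal O}(n\kappa^{1/2})$ |

Table 1: Number of lines needed for $f-\widehat f\le\varepsilon$ with probability $\ge\frac12$, under (A1)–(A2) and for $\kappa\ge8$. Our algorithms use $\mathcal O(\log(n\kappa))$ exact function values per line.

**A steered line search.** Near the floor of a narrow valley, random lines allow only short monotone steps. Higher on its walls the steps can be longer, and selecting among them produces motion along the valley. Section 2 turns this into a step rule. If a line offers a sufficient gain, the rule takes it. Otherwise it may cross the level interval, with a bias towards an auxiliary point.

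**Upper bounds.** The difficulty for a general convex function is that the iterates may enter corners of a level set, where almost all steps are short. We avoid estimating step lengths altogether and bound instead the effect of one step on a Gibbs density. Sections 3 and 4 derive the upper bounds from this. They also lower the order for the goal $\|g\|\le\varepsilon$ from $n\varepsilon^{-1}$ to $n\varepsilon^{-4/5}$, up to logarithms.

**Lower bounds.** Section 5 proves the lower bounds on one family of quadratics. It also shows that an Armijo condition with a fixed parameter prevents acceleration, even for informed rules.

## 2 A steered line search

### 2.1 Random search directions

Rescaling the directions does not change (1). We therefore take $p$ uniform in $[-\sqrt3,\sqrt3]^n$ or in the ball of radius $\sqrt{n+2}$. Write $p=(p_1,p_\perp)$. The following facts are verified in Section 7.

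**Proposition 1** *We have $\mathbf E\,pp^T=I$ and $\|p\|^2\le3n$. For every unit vector $e$, the variable $X=e^Tp$ satisfies, for $t\ge0$,*
$$\mathbf E\exp(tX)\le \exp(t^2/2),\qquad \Pr(X^2>t)\le2\exp(-t/2),\qquad\Pr(|X|\le t)\le2t.\tag{2}$$
*If $n\ge4$, then $\mathbf E\,(p_1^2/\|p_\perp\|^2)\le6/n$.*

### 2.2 Normalization and parameters

The algorithms work in phases. A phase starts at a point $x_{\rm init}$ with error at most $2\varepsilon$ and tries to reach error $\varepsilon$. We rescale so that $r=\varepsilon=1$ and $L=\kappa$. In the analysis we also translate so that $\widehat x=0$ and $\widehat f=0$. Unless the goal is already met,
$$1<f(x_{\rm init})\le2,\qquad \mathcal L:=\{x\mid f(x)\le f(x_{\rm init})\}\subseteq\{x\mid\|x\|\le1\},\qquad\kappa\ge2.\tag{3}$$
By convexity,
$$\|g(x)\|\ge g(x)^Tx\ge f(x)\quad\text{for }x\in\mathcal L.\tag{4}$$

Put $\tau:=(100n\kappa)^{-6}$, $\lambda:=\log\tau^{-1}$ and $\beta:=1/(32\lambda)$. We use two settings for a slope threshold $S$ and a temperature $\theta$:
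$$\text{(a)}\quad S=100\lambda^2\kappa^{1/3},\quad\theta=\frac1{24n\kappa^{1/3}};\qquad\qquad\text{(b)}\quad S=\sqrt{\lambda\kappa},\quad\theta=\frac1{24n}.$$
In both, let
$$\Delta:=\frac{S^2}{9n\kappa},\qquad\rho:=\frac\beta S,\qquad\delta:=\sqrt{3n}\,\kappa\tau.$$
With $Z:=100n\kappa\ge200$ we have $31\le\lambda\le Z/6$. Moreover,
$$S\ge1,\qquad3n\theta\le\tfrac18,\qquad\Delta\ge2\lambda\theta,\qquad3\tau\le\delta\le\rho/40.\tag{5}$$
For the last inequality, $S\le100\lambda^2\kappa$ gives $40\delta/\rho=1280\lambda S\sqrt{3n}\,\kappa\tau\le Z^5\tau<1$.

### 2.3 A steered step

For $x\in\mathcal L$ and a direction $p$, put $h:=\tau/\|p\|$ and define the grid
$$x_{(j)}:=x+jhp,\qquad f_j:=f(x_{(j)})\qquad(j\in\mathbb Z).$$
The step also depends on a point $z$, called the **anchor**. No function value at the anchor is required.

**Algorithm 1 steerStep**$(x,p,z)$

1. If $f_0-\min_jf_j\ge\Delta$, return a grid point of minimal value.
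2. Draw independently $\ell$ uniform in $(f_0-hS,f_0)$ and $\xi$ uniform in $[-1,1]$.
3. Put $w_j:=\beta p^T(x_{(j)}-z)$. Let $t$ be the index with $w_t\le\xi<w_{t+1}$.
4. Let $I_\ell:=\{j\mid f_j\le\ell\}$. If $I_\ell$ contains neither $1$ nor $-1$, return $x$.
5. Return $x_{(j)}$, where $j$ is the element of $I_\ell\cup\{0\}$ nearest to $t$.

This step never increases $f$. The sequence $f_j$ is convex, so $I_\ell$ is an interval of integers. Grid points in $\mathcal L$ have $|j|\le2/\tau$. Bisection over this range finds a grid minimizer and the ends of $I_\ell$ with $\mathcal O(\lambda)$ evaluations.

Let $\chi(x,p)$ be $1$ if the test in line 1 succeeds and $0$ otherwise. Define
$$a_\pm:=\frac{f_{\pm1}-f_0}{hS},\qquad\psi(x,p):=(1-\chi)a_+,\qquad v(x):=\mathbf E\,\psi(x,p)p.$$
With $s:=g(x)^Tp$, assumption (A1) gives
$$0\le Sa_\pm\mp s\le\delta/2.\tag{6}$$
The minimum on the line is at most $f_0-s^2/(6n\kappa)$, and the grid minimum exceeds it by at most $\kappa\tau^2/8$. Thus $\chi=0$ implies $s^2\le\frac23S^2+\frac14\delta^2$. By (5) and (6),
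$$\chi=0\quad\Longrightarrow\quad|s|\le S\ \text{ and }\ |a_\pm|\le1.\tag{7}$$
In particular, $|\psi|\le1$.

### 2.4 The effect on a Gibbs density

Let $\pi$ be the probability density proportional to $\exp(-f/\theta)$ on $\mathcal L$ and zero elsewhere. It appears only in the analysis.

If the input of **steerStep** has density $\pi$, the output has density
$$\pi_{z,p}(x)=\sum_{i\in\mathbb Z}\pi(x_{(i)})\Pr\big(\textbf{steerStep}(x_{(i)},p,z)=x\big).\tag{8}$$
This follows by translating the integration variable separately for each possible displacement. The density vanishes outside $\mathcal L$. We write $[w]:=\max(-1,\min(w,1))$ and $(w)_+:=\max(w,0)$.

**Proposition 2** *For $x\in\mathcal L$,*
$$\frac{\pi_{z,p}(x)}{\pi(x)}\le1-\chi-\psi\,[w_0]+\frac\rho8+3\delta.\tag{9}$$

*Proof* Suppose that $\chi=1$. Every grid point in $\mathcal L$ with value at least $f_0$ is sent to a minimizer, and no other point can be sent to $x$. The left side is zero, so (9) holds.

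Now let $\chi=0$. The target point $x_{(t)}$ depends on $\xi$ and the grid, but not on which grid point is the input. We keep all indices relative to $x$. Put $F_j:=(1+[w_j])/2$. Then
$$\Pr(t<0)=F_0,\qquad\Pr(t>0)=1-F_1,\qquad\Pr(t=0)=F_1-F_0\le\tfrac12\beta h\|p\|^2.$$
We bound the contributions to (8), divided by $\pi(x)$.

*Staying at $x$.* The point moves to the right exactly when $\ell\ge f_1$ and $t>0$, and similarly to the left. By (7), it stays with probability
$$1-(-a_+)_+(1-F_1)-(-a_-)_+F_0.$$

*Arrivals through line 1.* There are at most $1+2/\tau$ sources in $\mathcal L$, each with value at least $f_0+\Delta$. They contribute at most $3\tau^{-1}\exp(-\Delta/\theta)\le\delta$.

*Arrivals through line 5.* A source $i<0$ can reach $x$ at level $\ell$ only if $f_0\le\ell<f_i$ and $i=\min I_\ell-1$. Each level therefore has at most one such source. For that source, the density of $\ell$ is at most $1/(hS)$, and
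$$\pi(x_{(i)})/\pi(x)\le\exp(-(\ell-f_0)/\theta).$$
The step ends at $x$ only if $t=0$, or if $t>0$ and $\ell<f_1$. Integrating over $\ell\ge f_0$ bounds the contribution of all $i<0$ by
$$\frac{\theta}{hS}(F_1-F_0)+(a_+)_+(1-F_1).$$
In the same way, the sources $i>0$ contribute at most $\frac{\theta}{hS}(F_1-F_0)+(a_-)_+F_0$.

Since $2\theta(F_1-F_0)/(hS)\le3n\theta\rho\le\rho/8$, the total is at most
$$1+a_+(1-F_1)+a_-F_0+\rho/8+\delta.$$
Finally, (6) and (7) give
$$a_+(1-F_1)+a_-F_0=-a_+[w_0]-a_+(F_1-F_0)+(a_++a_-)F_0\le-\psi[w_0]+2\delta.\qquad\square$$

We now average over the direction. Put $\pi_z:=\mathbf E\,\pi_{z,p}$.

**Theorem 1** *Assume (A1) and (3). Let $x\in\mathcal L$ and $\|z\|\le5$. Then $\pi_z(x)\le3\pi(x)$. If a point $y$ satisfies $\|x-y\|\le4$ and $g(x)^T(x-y)\ge\frac12$, then*
$$\pi_z(x)\le\pi(x)\exp\Big(\beta v(x)^T(z-y)-\frac\rho4\Big).\tag{10}$$

*Proof* The first claim follows from (9).

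Since $\|x-z\|\le6$, the first bound in (2) gives
$$\mathbf E\,\big|w_0-[w_0]\big|\le\mathbf E\exp\big(\lambda(|w_0|-1)\big)\le2\exp(18\lambda^2\beta^2-\lambda)\le3\tau\le\delta.$$
Put $q:=\mathbf E\chi$. Averaging (9) yields
$$\pi_z(x)/\pi(x)\le1-q-\beta v^T(x-z)+\rho/8+4\delta.\tag{11}$$
It suffices to show that
$$q+\beta v^T(x-y)\ge\rho/2-\delta.\tag{12}$$
Indeed, since $5\delta\le\rho/8$, the right side of (11) is then at most $1+\beta v^T(z-y)-\rho/4$, which gives (10).

Case 1: $\|g\|>4S$. By (7) and (2), $q\ge\Pr(|s|>S)\ge\frac12$. Also $|\beta v^T(x-y)|\le4\beta\le\frac18$. Hence (12) holds.

Case 2: $\|g\|\le4S$. Put $X:=g^Tp/\|g\|$ and $X':=(x-y)^Tp/\|x-y\|$. By (6), $S\psi$ differs from $s-\chi s$ by at most $\delta/2$. Using $\mathbf E\,pp^T=I$, we get
$$\beta v^T(x-y)\ge\rho\,g^T(x-y)-16\beta\,\mathbf E\,\chi|XX'|-2\rho\delta.$$
Now
$$\chi|XX'|\le2\lambda\chi+\tfrac12(X^2-2\lambda)_++\tfrac12(X'^2-2\lambda)_+,$$
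so (2) implies $\mathbf E\,\chi|XX'|\le2\lambda q+4\tau$. As $32\beta\lambda=1$,
$$q+\beta v^T(x-y)\ge\rho/2-64\beta\tau-2\rho\delta\ge\rho/2-\delta.\qquad\square$$

## 3 Two accelerated descent algorithms

### 3.1 Spreading the starting point

To apply Theorem 1, we need a starting distribution bounded by a multiple of $\pi$. The multiple may be exponentially large.

**Algorithm 2 spread**$(x)$

Repeat $n$ times: draw a direction $p$ and a number $\alpha$ uniform in $(0,\tau)$, and replace $x$ by the best of $x$, $x+\alpha p$, $x-\alpha p$. Return the final point $\bar x^0$.

**Proposition 3** *Assume (A1) and (3), let $x\in\mathcal L$, and put $A:=3n\lambda+2/\theta$. There is an event $\mathcal W$ with*
$$\Pr\big(f(\bar x^0)>1\text{ and not }\mathcal W\big)\le\tfrac14$$
*such that the measure $\Pr(\mathcal W,\ \bar x^0\in\cdot\,)$ has density at most $e^A\pi$.*

*Proof* Call a step regular if its direction has distance at least $1/(16n)$ from the span of the earlier ones and satisfies $|g^Tp|\ge\|g\|/(16n)$ at the current point. By (2), all $n$ steps are regular with probability at least $\frac34$. Let $\mathcal W$ be the event that this happens and $f(\bar x^0)>1$.

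On $\mathcal W$, (4) gives $\|g\|>1$ throughout. Hence $|g^Tp|>\frac32n\kappa\tau$, and every step moves. Thus $\bar x^0=x+\sum_k\pm\alpha_kp^k$, where $|\det(p^1,\dots,p^n)|\ge(16n)^{-n}$.

Condition on the directions and sum over the $2^n$ sign patterns. This bounds the density by $(32n/\tau)^n\le e^{2n\lambda}$. The claim follows because $\pi\ge2^{-n}e^{-2/\theta}$ on $\mathcal L$. $\square$

### 3.2 Moving the anchor by slope estimates

**Algorithm 3 SLS-basic, a basic steered line search** (setting (a))

1. Put $\gamma:=1/(4nS)$ and $N:=\lceil400nS^2\rceil$.
2. Let $\bar x^0:=$ **spread**$(x_{\rm init})$. Draw $z^0$ independently and uniformly from the unit ball around $x_{\rm init}$.
3. For $k=1,\dots,N$:
   - Draw $p$ and set $\bar x^k:=$ **steerStep**$(\bar x^{k-1},p,z^{k-1})$.
   - Draw $p'$, compute $\psi(\bar x^k,p')$ without moving, and set $z^k:=z^{k-1}-\gamma\psi(\bar x^k,p')p'$.

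This is a black box rule for (1), using $n+2N$ lines. The anchor depends on the path, so we estimate the joint density of iterate and anchor. The argument works because the anchor update preserves volume.

**Theorem 2** *Assume (A1) and (3). Then* **SLS-basic** *uses $\mathcal O(n\kappa^{2/3}\lambda^4)$ lines and reaches $f\le1$ with probability at least $\frac12$.*

*Proof* Put $\mathcal A_0:=\mathcal W$. For $k\ge1$, let $\mathcal A_k$ be the event that $\mathcal W$ holds, $f(\bar x^k)>1$, and $\|z^j\|\le5$ for all $j<k$. These events decrease with $k$. Let $T$ be the number of $k\in\{1,\dots,N\}$ for which $\mathcal A_k$ holds, and put
$$Y_k:=\sum_{j=1}^k\Big(\frac\rho4-\beta v(\bar x^j)^Tz^{j-1}\Big).$$

*Step 1: a bound for $\mathbf EY_T$.* Let $V$ be the volume of the unit ball. We claim that the measure
$$\mu_k(B):=\mathbf E\big(1_{\mathcal A_k}\,e^{Y_k}\,1_B(\bar x^k,z^k)\big)$$
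has density at most $e^A\pi(x)/V$ at $(x,z)$. For $k=0$ this follows from Proposition 3.

To pass from $\mu_{k-1}$ to $\mu_k$, first restrict to $\|z\|\le5$ and apply the steered step. The density is now at most $e^A\pi_z(x)/V$. Next restrict to $f(x)>1$ and multiply by $\exp(\rho/4-\beta v(x)^Tz)$. By (4), Theorem 1 applies with $y=0$, so the density is again at most $e^A\pi(x)/V$. This measure is supported in $\|z\|\le5$ and hence has mass at most $5^ne^A$.

Finally, for fixed $x$ and $p'$ the anchor update is a translation of $z$. It preserves both the mass and the density bound, and so does averaging over $p'$. The claim follows.

Summing the masses gives $\mathbf E\,e^{Y_T}\le1+N5^ne^A$. Since $N+1\le402nS^2\le Z^6=e^\lambda$, Jensen's inequality yields
$$\mathbf EY_T\le A+2n\lambda=5n\lambda+48n\kappa^{1/3}\le6n\lambda\kappa^{1/3}.\tag{13}$$

*Step 2: the motion of the anchor.* The event $\mathcal A_k$ is determined before $p'$ is drawn in iteration $k$. Given the past at that time, the expectation of $\|z^k\|^2-\|z^{k-1}\|^2$ is at most
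$$-2\gamma v(\bar x^k)^Tz^{k-1}+n\gamma^2.$$
Multiply by $1_{\mathcal A_k}$, sum over $k$, and use $\|z^0\|\le2$. This gives
$$\mathbf E\|z^T\|^2\le4+\frac{2\gamma}\beta\,\mathbf E\Big(Y_T-\frac{\rho T}4\Big)+n\gamma^2\,\mathbf ET,$$
where $z^T$ is the anchor at time $T$. Inserting the parameters and (13), we obtain
$$\mathbf E\Big(\|z^T\|^2+\frac T{16nS^2}\Big)\le4+\frac{16\lambda}{nS}\,\mathbf EY_T\le5.\tag{14}$$

If $\mathcal W$ holds and $f(\bar x^N)>1$, then $T=N$ or $\|z^T\|>5$. In either case the random variable in (14) is at least $25$. By Markov's inequality and Proposition 3, the failure probability is at most $\frac15+\frac14<\frac12$. $\square$

### 3.3 Moving the anchor by cuts

In the second algorithm the anchor is fixed for a long run. Call $x$ **blocking** for $z$ if $g(x)^T(x-z)<\frac12$. A blocking point with $f(x)>1$ yields a hyperplane separating $z$ from $\widehat x$.

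A **test** at $x$ draws $n$ directions and computes the quotient $(f_1-f_0)/h$ on each line, without moving. The test is **valid** if each direction has distance at least $1/(4n)$ from the span of the others. By (2), this has probability at least $\frac12$.

For a valid test, let $\widetilde g$ be the vector whose inner products with the directions equal the quotients. The inverse of the direction matrix has Frobenius norm at most $4n^{3/2}$. Hence (6) gives
$$\|\widetilde g-g(x)\|\le2n^2\delta\le1/64.\tag{15}$$
The test **succeeds** if it is valid, $\widetilde g\ne0$, and $\widetilde g^T(x-z)\le9/16$.

**Algorithm 4 SLS-cut, a steered line search with cuts** (setting (b))

Let $C$ be the ball of radius $2$ around $x_{\rm init}$, and put $N:=n\lceil24\lambda/\rho\rceil$. Perform $\lceil4n\lambda\rceil$ runs of the following form.

1. Let $z$ be the center of gravity of $C$. Apply **spread** to the current point.
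2. Make $N$ calls to **steerStep** with anchor $z$ and fresh directions. In each consecutive block of $n$ iterates, test one, at a position drawn uniformly in advance.
3. If a test succeeded, take the first such $\widetilde g$ and replace $C$ by $\{y\in C\mid\widetilde g^T(y-z)\le0\}$.

**Theorem 3** *Assume (A1) and (3).*

*(i)* **SLS-cut** *uses $\mathcal O(n^2\kappa^{1/2}\lambda^{7/2})$ lines and reaches $f\le1$ with probability at least $\frac12$.*

*(ii) A single run with anchor $z=\widehat x$ uses $\mathcal O(n\kappa^{1/2}\lambda^{5/2})$ lines and reaches $f\le1$ with probability at least $\frac12$.*

*Proof* A run uses $n+2N$ lines, which gives the counts.

Condition on the history before a run. Its anchor is then fixed, and $\|z\|\le3$. Let $B$ be the number of blocking points among its iterates $\bar x^1,\dots,\bar x^N$. Theorem 1 with $y=z$ gives $\pi_z\le e^{-\rho/4}\pi$ at nonblocking points. At blocking points, $\pi_z\le3\pi\le e^{2-\rho/4}\pi$.

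Weight each step by the reciprocal of the corresponding factor. As in Step 1 of Theorem 2, the weighted density stays below $e^A\pi$. Therefore
$$\mathbf E\big(1_{\mathcal W}\exp(N\rho/4-2B)\big)\le e^A.$$
Since $N\rho/4\ge6n\lambda\ge A+15n$, it follows that
$$\Pr(\mathcal W,\ B\le6n)\le e^{-3}.\tag{16}$$

If $z=\widehat x$ and $f(\bar x^N)>1$, then $B=0$ by (4). Thus (16) and Proposition 3 prove (ii).

For (i), condition on a path with $f(\bar x^N)>1$. By (4) and (15), every valid test at a blocking point succeeds. The test positions and test directions are independent of the path. If block $i$ contains $b_i$ blocking points, no test succeeds with probability at most
$$\prod_i\Big(1-\frac{b_i}{2n}\Big)\le e^{-B/(2n)}.$$
Consequently a run reaches $f\le1$ or makes a cut with probability at least $\frac34-2e^{-3}>\frac12$.

Initially $C$ contains the ball $\|y\|\le1/(2\sqrt\kappa)$, on which $f\le\frac18$. Suppose that a test succeeds at a point with $f(x)>1$. For $y$ in this ball, convexity and (15) give
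$$\widetilde g^T(x-y)\ge\tfrac78-\tfrac1{32}>\tfrac9{16}\ge\widetilde g^T(x-z).$$
The cut therefore retains the ball.

Grünbaum's theorem [8] says that a half-space whose boundary passes through the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. So at most $3n\log(4\sqrt\kappa)\le n\lambda/2$ cuts are made while $f>1$. The expected number of runs needed to reach $f\le1$ is then at most $2(n\lambda/2+1)\le2n\lambda$. Markov's inequality proves (i). $\square$

## 4 Complexity analysis

We return to the original scale and put
$$M(n,\kappa):=\min\{n\kappa^{2/3},\,n^2\kappa^{1/2}\}\log^4(n\kappa).$$
Throughout, $0<\eta\le\frac12$.

### 4.1 The convex case

**Theorem 4** *Assume (A1) and (A2), with $L$ and $r$ known.*

*(i) If $\kappa=Lr^2/\varepsilon>2$, a black box rule for (1) reaches $f-\widehat f\le\varepsilon$ with probability at least $1-\eta$ within*
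$$\mathcal O\big(M(n,\kappa)\log\eta^{-1}\big)$$
*lines, using $\mathcal O(\log(n\kappa))$ evaluations per line. If $\widehat x$ is known, $\widetilde{\mathcal O}(n\kappa^{1/2}\log\eta^{-1})$ lines suffice.*

*(ii) If $K:=Lr/\varepsilon\ge2$, a black box rule for (1) visits a point with $\|g\|\le\varepsilon$ with probability at least $1-\eta$ within $\mathcal O(nK^{4/5}\log^5(nK)\log\eta^{-1})$ evaluations.*

*Proof* (i) The initial error is at most $Lr^2/2\le2^J\varepsilon$, where $J:=\lceil\log_2(\kappa/2)\rceil$. For $j=J-1,\dots,0$, perform the phase with target $2^j\varepsilon$ exactly $j+1+\lceil\log_2\eta^{-1}\rceil$ times. Use the cheaper of Algorithms 3 and 4.

By monotonicity, repeating a phase cannot undo a success. Theorems 2 and 3 bound the total failure probability by $\sum_j2^{-j-1}\eta\le\eta$. A phase with index $j$ uses $\mathcal O(2^{-j/2}M(n,\kappa))$ lines, and summation gives the bound. For known $\widehat x$, use Theorem 3(ii) instead.

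(ii) First use (i) to reach error $Lr^2K^{-6/5}$ with probability at least $1-\eta/2$. Then repeatedly move to the best of $x$ and $x\pm\alpha p$, with $\alpha:=\varepsilon/(4nL)$.

The last bound in (2) implies $\mathbf E|g^Tp|\ge\|g\|/4$. While $\|g\|>\varepsilon$, the expected gain per line is therefore at least
$$\frac{\alpha\varepsilon}4-\frac{nL\alpha^2}2=\frac{\varepsilon^2}{32nL}.$$
The expected number of lines until $\|g\|\le\varepsilon$ is thus at most $32nK^{4/5}$. Each block of $\lceil64nK^{4/5}\rceil$ lines succeeds with conditional probability at least $\frac12$, so $\lceil\log_2(2/\eta)\rceil$ blocks suffice. $\square$

In (ii), the final iterate is no worse in value than a point with $\|g\|\le\varepsilon$. It therefore meets criterion (5) of [14].

### 4.2 The strongly convex case

**Theorem 5** *Under the assumptions of Theorem 4(i), let $f$ be $\sigma$-strongly convex with $\sigma$ known, and put $J:=\lceil\log_2(Lr^2/(2\varepsilon))\rceil$. A black box rule for (1) reaches $f-\widehat f\le\varepsilon$ with probability at least $1-\eta$ within*
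$$\mathcal O\big(M(n,4L/\sigma)\,J\log(J/\eta)\big)$$
*lines, using $\mathcal O(\log(4nL/\sigma))$ evaluations per line.*

*Proof* If the error is at most $2\varepsilon'$, the current level set lies within distance $2\sqrt{\varepsilon'/\sigma}$ of $\widehat x$. A phase with target $\varepsilon'$ can therefore use $\kappa=4L/\sigma$. Perform each of the $J$ phases $\lceil\log_2(J/\eta)\rceil$ times. $\square$

## 5 Lower bounds

For $L\ge1$, consider
$$f(x)=\tfrac12\big(x_1^2+L\|x_\perp\|^2\big),\qquad x^0=(1,0,\dots,0)^T,\qquad\varepsilon=\tfrac18.\tag{17}$$
Here $r=\sigma=1$ and $\kappa=8L$. By rescaling, this family covers all values of $L,r,\varepsilon$ with $\kappa\ge8$.

**Theorem 6** *Let $n\ge4$. Suppose that a method (1), applied to (17), satisfies $f(x^N)\le\varepsilon$ with probability at least $\frac12$.*

*(i) For every step rule, $N\ge n\sqrt L/48$.*

*(ii) If every step satisfies $f(x)-f(x+\alpha p)\ge\mu|\alpha g(x)^Tp|$ with a fixed $\mu>0$, then $N\ge\mu nL/48$.*

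*(iii) If the rule is blind and the directions are uniform in a ball, then $N\ge nL/48$.*

*Proof* All iterates satisfy $x_1^2+L\|x_\perp\|^2\le1$, and success requires $1-x_1^N\ge\frac12$. For one step put
$$s:=x_1p_1+Lx_\perp^Tp_\perp,\qquad Q:=p_1^2+L\|p_\perp\|^2.$$
Then $f(x+\alpha p)=f(x)+\alpha s+\frac12\alpha^2Q$, so monotonicity forces
$$|\alpha|\le2|s|/Q.\tag{18}$$
The law of $p$ is invariant under sign changes and permutations of coordinates. Together with Proposition 1, this gives, conditionally on the past,
$$\mathbf E\frac{p_1^2}Q\le\frac6{nL},\qquad\mathbf E\frac{s^2}Q\le\frac{6x_1^2}{nL}+\frac{L\|x_\perp\|^2}{n-1}\le\frac6n.\tag{19}$$

(i) By (18), (19) and the Cauchy–Schwarz inequality, $\mathbf E|\alpha p_1|\le12/(n\sqrt L)$. The success probability is therefore at most $24N/(n\sqrt L)$.

(ii) By (18), $\alpha^2Q\le2|\alpha s|$. The total gain is at most $\frac12$, so $\sum_k\alpha_k^2Q_k\le1/\mu$. Hence
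$$(1-x_1^N)^2\le\frac1\mu\sum_{k=1}^N\frac{(p_1^k)^2}{Q_k}.$$
By (19), the success probability is at most $24N/(\mu nL)$.

(iii) Condition on the past, the random numbers of the rule, $|p_1|$ and $\|p_\perp\|$. Then $Q$ and $\|p\|$ are fixed, so a blind step is a function $\alpha(s)$ of the slope alone.

Put $a:=x_1|p_1|$. Then $s=a\operatorname{sign}p_1+U$, where $U:=Lx_\perp^Tp_\perp$ is independent of the uniform sign. Suppose that $x_\perp\ne0$. The density $\varphi$ of $U$ is a rescaling of $(1-u^2)^{(n-4)/2}$ on $(-1,1)$, so it is even and nonincreasing on $(0,\infty)$. Consequently $s(\varphi(s-a)-\varphi(s+a))$ has constant sign, and (18) gives
$$\big|\mathbf E\,\alpha\operatorname{sign}p_1\big|\le\frac1Q\int|s|\,|\varphi(s-a)-\varphi(s+a)|\,ds=\frac{2|a|}Q.$$
If $x_\perp=0$, the same bound follows directly from (18).

Multiply by $|p_1|$ and average. By (19), $|\mathbf E\,\alpha p_1|\le12/(nL)$. The nonnegative variable $1-x_1^N$ thus has expectation at most $12N/(nL)$, and the success probability is at most $24N/(nL)$. $\square$

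Part (ii) includes exact line search, for which $\mu=\frac12$ on (17). Part (iii) shows that, with directions from a ball, no tuning of the thresholds, extrapolation factors or Lipschitz estimates of **VRBBO-basic** improves the order $n\varepsilon^{-1}$ on convex functions.

## 6 Conclusion

The order $n\varepsilon^{-1}$ for smooth convex functions is not forced by independent random directions or by monotonicity. With known $L$ and $r$, a different step rule lowers it to $\min\{n\varepsilon^{-2/3},n^2\varepsilon^{-1/2}\}$, up to logarithms. For $n\ge4$, no step rule goes below $n\varepsilon^{-1/2}$.

For black box rules, the joint dependence on $n$ and $\kappa$ remains open: our bounds differ by the factor $\min\{\kappa^{1/6},n\}$ and logarithms. Theorem 6(iii) is proved only for the ball, whereas all other results also hold for the cube. The lower bounds do not cover the coordinate, subspace, cumulative and quasi-Newton directions of the full **VRBBO**, which lie outside (1). Our algorithms assume exact function values and have large constants, and we make no claim about their practical performance.

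## 7 Tools for the random directions

*Proof of Proposition 1* The covariance and the norm bound follow from the scaling.

For the cube, the first bound in (2) follows from independence and $\sinh(\sqrt3t)/(\sqrt3t)\le\exp(t^2/2)$. For the ball, it follows from symmetry and
$$\mathbf EX^{2k}=(2k-1)!!\prod_{j=1}^k\frac{n+2}{n+2j}\le(2k-1)!!.$$
The second bound is the resulting Chernoff bound. In both cases $X$ has an even log-concave density with variance one. Such a density is at most $1/\sqrt2$ (Hensley [10]), which gives the third bound.

Let $n\ge4$. For the ball, $p/\|p\|$ has the law of a normalized standard Gaussian vector. Hence $\mathbf E(p_1^2/\|p_\perp\|^2)=1/(n-3)\le6/n$.

For the cube put $m:=n-1\ge3$. An $m$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/m)^{m/2}\le(18R^2/m)^{m/2}$, and the cube has volume $12^{m/2}$. Thus
$$\Pr\big(m/\|p_\perp\|^2>u\big)\le\Big(\frac3{2u}\Big)^{3/2}\quad\text{for }u\ge\tfrac32.$$
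Integration gives $\mathbf E\|p_\perp\|^{-2}\le9/(2m)\le6/n$. The claim follows because $p_1$ is independent of $p_\perp$ and has variance one. $\square$
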